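\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\ef}{\varepsilon_\varphi}
\newcommand{\eA}{\varepsilon_A}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\Step}{\mathrm{Step}}
\newcommand{\Tev}{T_{\mathrm{eval}}}
\newcommand{\Tpr}{T_{\mathrm{prox}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\setlist[enumerate]{label=(\roman*),font=\upshape}

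\title{The optimal first-order complexity of constrained nonconvex optimization under H\"older smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work determines the first-order complexity of nonconvex composite minimization with nonlinear equality constraints when the derivatives are only H\"older continuous, of order $q\in(0,1]$, and the constraints satisfy a standard regularity condition.
The best bound we know for an $\varepsilon$-stationary point with $q<1$ is $\widetilde O(\varepsilon^{-3/2-5/(2q)})$, due to Bodard, Oikonomidis, Laude and Patrinos.
First, we give a penalty method that uses no problem constants and needs $O(\varepsilon^{-1-1/q})$ evaluations of the smooth data and $O(\varepsilon^{-1-1/q}+\varepsilon^{-2-1/(2q)})$ proximal calls.
Second, we prove that no deterministic or randomized method can improve either count by more than a constant factor.
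Constraints therefore increase the order of the complexity exactly when $q>1/2$.
Both results hold for separate primal and dual tolerances, and they match unless the primal tolerance is exponentially small.
The lower bound rests on a hard function built from smoothed maxima along a binary tree.
\end{abstract}

\section{Introduction}

We study the cost of computing approximate stationary points of
\begin{equation}\label{eq:P}\tag{P}
    \min_{x\in\bR^n}\ \varphi(x):=f(x)+g(x)\quad\text{s.t.}\quad A(x)=0 .
\end{equation}
The function $f:\bR^n\to\bR$ and the mapping $A:\bR^n\to\bR^m$ are continuously differentiable, and no convexity is asked of them. The term $g:\bR^n\to\bR\cup\{+\infty\}$ is convex and is accessed through its proximal mapping. It may encode a regularizer, a simple set, or the signs of slack variables.

Our interest is in the case where $\nabla f$ and the Jacobian $J_A$ are \emph{H\"older} continuous, of orders $\nu_f$ and $\nu_A$. We write $q:=\min\{\nu_f,\nu_A\}$. Following \citet{bodard}, we use one tolerance $\eA$ for the constraint violation and another, $\ef$, for the dual residual. This paper identifies how the optimal complexity depends on $q$, $\ef$ and $\eA$.

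\subsection{Background and motivation}

\paragraph{The power augmented Lagrangian method}
\citet{bodard} analyze an inexact augmented Lagrangian method (ALM) with augmenting term proportional to $\|A(x)\|^{1+\nu}$, $\nu\in(0,1]$. Their Theorem~2 bounds the number of inner iterations by
\begin{equation}\label{eq:old}
    \widetilde O\Big(\max\Big\{\ef^{-\frac{5+3q'}{2q'}},\ \eA^{-\nu\frac{5+3q'}{2q'}}\Big\}\Big),\qquad q':=\min\{q,\nu\}.
\end{equation}
The power $\nu$ trades one exponent against the other. For every choice of $\nu$, the exponent of $1/\ef$ is at least $\frac32+\frac5{2q}$ and that of $1/\eA$ exceeds $\frac52$. Without constraints, $O(\ef^{-1-1/q})$ gradients suffice \citep{ghadimi}. We ask how much of this difference is caused by the constraints themselves.

\paragraph{Smoothed sharp penalties}
The limiting penalty $\beta\|A(x)\|$, which corresponds to $\nu=0$, is exact for a bounded $\beta$, but it is not differentiable. We use its Huber smoothing \citep{nesterov},
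\begin{equation}\label{eq:huber}
    \phi_\mu(u):=\max_{\|y\|\le1}\big\{\langle y,u\rangle-\tfrac\mu2\|y\|^2\big\},\qquad \nabla\phi_\mu(u)=\frac{u}{\max\{\mu,\|u\|\}} .
\end{equation}
This is a convex, $1$-Lipschitz and increasing function of $\|u\|$, and its gradient is $\frac1\mu$-Lipschitz. Moreover, $0\le\phi_\mu-\phi_{\mu'}\le(\mu'-\mu)/2$ for $\mu'\ge\mu>0$. If $A$ is linearized inside $\phi_\mu$, the error does not grow as $\mu$ decreases.

\subsection{Related work}

Most complexity results for \eqref{eq:P} concern $q=1$ and $\ef=\eA=\varepsilon$. Under regularity conditions like ours, \citet{sahin} obtained $\widetilde O(\varepsilon^{-4})$ and \citet{li21} obtained $\widetilde O(\varepsilon^{-3})$. The latter rate is recovered by \citet[Theorem~5]{bodard}; see also \citet{goyens} for separate tolerances. The state of the art is the method of \citet{zuo}, with $O(\varepsilon^{-2})$ evaluations and $\widetilde O(\varepsilon^{-5/2})$ proximal calls. It applies prox-linear steps \citep{cartis,drusvyatskiy} to the penalty \eqref{eq:huber}, with an accelerated inner solver. Our method has the same basic structure. The exponent $5/2$ is also attained for related minimax and composite problems \citep{kong,li26}. For $q<1$ we know of no improvement on \eqref{eq:old}.

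Two further algorithmic ideas have precedents. Geometrically increasing regularization is used to make gradients small in convex optimization \citep{allenzhu,lan}. Solving subproblems to a fixed relative accuracy in order to avoid logarithms appears, for instance, in \citet{pan}.

On the side of lower bounds, \citet{carmon} proved $\Omega(\varepsilon^{-2})$ for unconstrained Lipschitz-smooth problems, using a chain of coordinates that must be discovered one at a time. \citet{lihc} lengthened such a chain by inserting inner chains. \citet{pan} used this strategy to prove $\Omega(\varepsilon^{-5/2})$ for deterministic methods and game stationarity in Lipschitz-smooth nonconvex-concave problems. We also use inner chains. We split their links into odd and even ones as in \citet{arjevani}, and we hide coordinates by a random rotation as in \citet{woodworth} and \citet{carmon}. The outer chain has to be replaced when $q<1$, for reasons given in Section~\ref{sec:lower}. Finally, \citet{kornowski} proved tight lower bounds for Goldstein stationarity of Lipschitz functions. Smoothing such instances may give another route to our bound on evaluations, so we regard the bound on proximal calls as the main part of our lower bound.

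\subsection{Contributions}

Define
\begin{equation}\label{eq:rates}
    \Tev:=\ef^{-\frac{1+q}{q}},\qquad
    \Tpr:=\Tev\cdot\max\Big\{1,\ \min\Big\{\ef^{\frac{1-q}{2q}}\eA^{-\frac12},\ \ef^{-1}\Big\}\Big\}.
\end{equation}
We show that these are the optimal numbers of evaluations and of proximal calls.
\begin{itemize}
    \item We give a method that needs $O(\Tev+\log^2(2/\eA))$ evaluations and $O(\Tpr+\ef^{-1}\log^4(2/\eA))$ proximal calls (Theorem~\ref{th:upper}). It is not told $q$ or any other problem constant. This improves \eqref{eq:old} in both tolerances at once. For fixed $\ef$, the dependence on $\eA$ becomes polylogarithmic.
    \item For every pair $(\nu_f,\nu_A)$, we prove that randomized methods need $\Omega(\Tev)$ evaluations and $\Omega(\Tpr)$ proximal calls (Theorem~\ref{th:lower}). For $q<1$ this holds on domains of bounded diameter. The two theorems match up to constant factors whenever $\log(2/\eA)\le\ef^{-1/2}$.
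    \item For $\ef=\eA=\varepsilon$, the optimal total complexity is $\Theta(\varepsilon^{-2-1/(2q)})$ if $q\ge1/2$. If $q\le1/2$, it is the unconstrained rate $\Theta(\varepsilon^{-1-1/q})$. At $q=1/2$, for example, the exponent $13/2$ of \eqref{eq:old} becomes $3$.
\end{itemize}
Table~\ref{tab} compares these rates with earlier ones. The endpoint $q=1$ is included because the proofs cover it, and there the exponents agree with those of \citet{zuo}.

\begin{table}[h]
\caption{Complexity bounds for \eqref{eq:P} with $\ef=\eA=\varepsilon$. The regularity and boundedness assumptions differ slightly between these works.}\label{tab}
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & Smoothness & Evaluations & Proximal calls\\\hline
\citet{li21}; \citet[Thm.~5]{bodard} & $q=1$ & $\widetilde O(\varepsilon^{-3})$ & $\widetilde O(\varepsilon^{-3})$\\
\citet{zuo} & $q=1$ & $O(\varepsilon^{-2})$ & $\widetilde O(\varepsilon^{-5/2})$\\
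\citet[Thm.~2]{bodard} & $0<q\le1$ & $\widetilde O(\varepsilon^{-3/2-5/(2q)})$ & $\widetilde O(\varepsilon^{-3/2-5/(2q)})$\\
Theorems~\ref{th:upper} and~\ref{th:lower} & $1/2\le q\le1$ & $\Theta(\varepsilon^{-1-1/q})$ & $\Theta(\varepsilon^{-2-1/(2q)})$\\
Theorems~\ref{th:upper} and~\ref{th:lower} & $0<q\le1/2$ & $\Theta(\varepsilon^{-1-1/q})$ & $\Theta(\varepsilon^{-1-1/q})$
\end{tabular}
\end{table}

\subsection{Notation, definitions, and technical assumptions}

Norms are Euclidean for vectors and spectral for matrices. For a convex set $\cX$, we write $\delta_\cX$ for its indicator and $N_\cX$ for its normal cone. The convex subdifferential is $\partial g$, and $\prox_{\gamma g}(x):=\argmin_u\{g(u)+\frac1{2\gamma}\|u-x\|^2\}$.

\paragraph{Optimality conditions and oracles}
We use the stationarity notion of \citet{bodard}.
\begin{definition}
A point $x\in\dom g$ is $(\ef,\eA)$-stationary for \eqref{eq:P} if, for some $y\in\bR^m$,
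\[
    \|A(x)\|\le\eA\qquad\text{and}\qquad\dist\big(-\nabla f(x)-J_A^\top(x)y,\ \partial g(x)\big)\le\ef .
\]
\end{definition}
A method receives a point $x^0\in\dom g$, the value $g(x^0)$ and the tolerances. An \emph{evaluation} at $x\in\bR^n$ returns $f(x)$, $\nabla f(x)$, $A(x)$ and $J_A(x)$. A \emph{proximal call} at $x\in\bR^n$ with $\gamma>0$ returns $\prox_{\gamma g}(x)$ and the value of $g$ there. All bounds are independent of the dimensions.

\paragraph{Assumptions}
\begin{assumption}\label{as:smooth}
There are $\nu_f,\nu_A\in(0,1]$ such that, on each compact subset of $\dom g$, $\nabla f$ and $J_A$ are H\"older continuous of orders $\nu_f$ and $\nu_A$, respectively.
\end{assumption}
\begin{assumption}\label{as:g}
The function $g$ is proper, lower semicontinuous, convex, and Lipschitz continuous on each compact subset of $\dom g$.
\end{assumption}
\begin{assumption}\label{as:level}
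Some compact subset of $\dom g$ contains every $x\in\dom g$ with $\varphi(x)\le\varphi(x^0)+1$ or $\|A(x)\|<\|A(x^0)\|$.
\end{assumption}
\begin{assumption}[regularity]\label{as:reg}
For each compact $\cS\subseteq\dom g$ there is $R>0$ with
\[
    \dist\big(-J_A^\top(x)A(x),\ N_{\dom g}(x)\big)\ge R\|A(x)\|\qquad\text{for all }x\in\cS .
\]
\end{assumption}

Assumptions~\ref{as:smooth}, \ref{as:g} and~\ref{as:reg} are taken from \citet{bodard}. Assumption~\ref{as:level} holds if $\dom g$ is compact. It also holds if $\varphi$ is level-coercive and either $x^0$ is feasible, or $\dom g$ is closed and $\|A\|$ has bounded sublevel sets in it.

In place of Assumption~\ref{as:level}, \citet{bodard} ask only that $\varphi$ be level-coercive. This is not enough for any method. The data $f(x)=x^2$, $g=0$, $A(x)=1+e^x$ on $\bR$ satisfy level-coercivity and the other three assumptions, but $|A|>1$ everywhere. So \eqref{eq:old} also needs a hypothesis that confines the iterates, such as the one in their Theorem~1.

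\section{A universal prox-linear penalty method}\label{sec:upper}

Fix $\ef,\eA\in(0,1]$ and put $\eta:=\ef/13$. For $\beta>0$, let
\[
    \psi_\beta(x):=f(x)+\beta\phi_{\eA}(A(x)),\qquad L_\beta:=\psi_\beta+g .
\]
At $x\in\dom g$ we form the convex model of $L_\beta$ and its regularization,
\begin{align*}
    \ell_x(u)&:=f(x)+\langle\nabla f(x),u-x\rangle+\beta\phi_{\eA}\big(A(x)+J_A(x)(u-x)\big)+g(u),\\
    M_{x,\rho}(u)&:=\ell_x(u)+\tfrac\rho2\|u-x\|^2 .
\end{align*}
With $\hat x:=\argmin M_{x,\rho}$, we measure progress by $\cG_\rho(x):=\rho\|\hat x-x\|$.

The point $\hat x$ is approximated by a routine $\Step(x,\rho,\theta)$. It takes an accuracy $\theta\in(0,1]$ and uses the current $\beta$ and an estimate $\bar J$ of the norm of the Jacobian. It replaces $\phi_{\eA}$ in $M_{x,\rho}$ by $\phi_\mu$ and returns the result of $k$ iterations of FISTA (Appendix~\ref{app:fista}), started at $x$ with step size $1/L$, where
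\begin{equation}\label{eq:step}
    \mu:=\max\Big\{\eA,\frac{\theta^2\eta^2}{2\rho\beta}\Big\},\qquad L:=\frac{\beta\bar J^2}{\mu},\qquad k:=\Big\lceil\frac3\theta\sqrt{\frac L\rho}\Big\rceil .
\end{equation}
The nonsmooth part for FISTA is $g+\frac\rho2\|\cdot-x\|^2$. One iteration thus costs one proximal call and one product with each of $J_A(x)$ and $J_A^\top(x)$.

Algorithm~\ref{alg:main} takes such steps while they decrease $L_\beta$ sufficiently. Otherwise it calls Algorithm~\ref{alg:refine}, which tries to turn a small value of $\cG_\rho(x)$ into a small subgradient of $L_\beta$. The outcome shows which of $\rho$ and $\beta$, if any, is too small.

\begin{algorithm}[ht]
\caption{Universal prox-linear penalty method}\label{alg:main}
\begin{algorithmic}[1]
\Require $x^0\in\dom g$ and $\ef,\eA\in(0,1]$.
\State Set $x=x^0$ and $\beta=\rho=1$.
\Loop
    \State Set $\bar J=1+\|J_A(x)\|$ and $u=\Step(x,\rho,1/4)$.
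    \If{$L_\beta(u)\le L_\beta(x)-\eta^2/(8\rho)$} $x\gets u$ \Comment{successful iteration}
    \Else
        \State Obtain $(\bar x,e)$ from Algorithm~\ref{alg:refine}.
        \If{$\|e\|>\ef$ or $L_\beta(\bar x)>L_\beta(x^0)+1$} $\rho\gets2\rho$
        \ElsIf{$\|A(\bar x)\|>\eA$} $\beta\gets2\beta$ and $x\gets x^0$
        \Else{} \Return $\bar x$
        \EndIf
    \EndIf
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Refinement}\label{alg:refine}
\begin{algorithmic}[1]
\Require The current $x$, $\rho$, $\beta$ and $\bar J$.
\State Let $\bar k\ge1$ be the least integer with $2^{\bar k}\rho\ge\beta\bar J^2/\eA$. Set $u_0=x$ and $\rho_k=2^k\rho$.
\For{$k=0,\dots,\bar k-1$}
    \State $u_{k+1}=\Step\big(u_k,\rho_k,1/(8\bar k)\big)$.
\EndFor
\State With $u=u_{\bar k}$ and $\rho'=\rho_{\bar k}$, set $\bar x=\prox_{g/\rho'}\big(u-\nabla\psi_\beta(u)/\rho'\big)$.
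\State \Return $\bar x$ and $e=\nabla\psi_\beta(\bar x)-\nabla\psi_\beta(u)-\rho'(\bar x-u)$.
\end{algorithmic}
\end{algorithm}

The optimality condition for the last proximal step gives
\begin{equation}\label{eq:cert}
    e\in\nabla\psi_\beta(\bar x)+\partial g(\bar x).
\end{equation}
Hence any point returned by Algorithm~\ref{alg:main} is $(\ef,\eA)$-stationary, with multiplier $\beta\nabla\phi_{\eA}(A(\bar x))$.

\subsection{Complexity analysis}

Assumptions~\ref{as:smooth}--\ref{as:reg} are in force throughout this subsection, and the proofs are in Appendix~\ref{app:upper}. We first fix a set on which to measure all constants.

\begin{lemma}\label{lem:set}
There are a compact convex set $\cS_0\subseteq\dom g$ and $r_0\in(0,1]$, both independent of $\beta$ and of the tolerances, such that:
\begin{enumerate}
    \item $L_\beta(x)\le L_\beta(x^0)+1$ implies $x\in\cS_0$;
    \item the set $\cS:=\{x\in\dom g:\dist(x,\cS_0)\le r_0\}$ is compact and convex.
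\end{enumerate}
\end{lemma}

If $\dom g$ is compact, one may take $\cS_0=\cS=\dom g$ and $r_0=1$. On $\cS$, let $H_f$ and $H_A$ be H\"older constants of order $q$ for $\nabla f$ and $J_A$, and let $\nabla f_{\max}$ and $J_{\max}$ bound their norms. Let $G$ be a Lipschitz constant of $g$ on $\cS$, and let $R$ be as in Assumption~\ref{as:reg}. Set
\begin{gather*}
    \bar\beta:=\max\Big\{1,\frac{2(\nabla f_{\max}+G+1)}R\Big\},\qquad H:=H_f+\bar\beta H_A,\qquad \Lambda:=1+\nabla f_{\max}+G+\bar\beta J_{\max},\\
    \Delta:=\varphi(x^0)-\min_\cS\varphi+\bar\beta\|A(x^0)\|,\qquad
    \bar\rho:=\max\Big\{\Big(\frac{1800H}{q^2}\Big)^{1/q}\eta^{-\frac{1-q}q},\ \frac{2\Lambda}{r_0}\Big\}.
\end{gather*}

The inner solver is accurate relative to the length of the step. For this reason its cost contains no logarithm.

\begin{lemma}[Inner complexity]\label{lem:inner}
The routine $\Step(x,\rho,\theta)$ makes at most
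\[
    1+\frac{3\bar J}{\theta}\min\Big\{\sqrt{\frac{\beta}{\rho\eA}},\ \frac{\sqrt2\beta}{\theta\eta}\Big\}
\]
proximal calls. If $\bar J\ge\|J_A(x)\|$, its output $u$ satisfies
\[
    M_{x,\rho}(u)-M_{x,\rho}(\hat x)\le\frac{\theta^2}{2\rho}\big(\cG_\rho(x)^2+\eta^2\big),\qquad \rho\|u-\hat x\|\le\theta\big(\cG_\rho(x)+\eta\big).
\]
\end{lemma}

The next two lemmas show that $\rho$ and $\beta$ stop growing.

\begin{lemma}[Descent or refinement]\label{lem:alt}
Consider an iteration of Algorithm~\ref{alg:main} with $\beta\le\bar\beta$ and $\rho\ge\bar\rho$.
\begin{enumerate}
    \item If $\cG_\rho(x)>\eta$, the iteration is successful.
    \item If $\cG_\rho(x)\le\eta$, the output of Algorithm~\ref{alg:refine} satisfies $\|e\|\le\ef$ and $L_\beta(\bar x)\le L_\beta(x^0)+1$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:beta}
If $\bar x\in\cS_0$ satisfies \eqref{eq:cert} with $\|e\|\le1$, and $\|A(\bar x)\|>\eA$, then $\beta\le\bar\beta/2$.
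\end{lemma}

Lemma~\ref{lem:beta} is the usual exactness argument; compare \citet[Proposition~2.1]{zuo}. We can now count the oracle calls.

\begin{theorem}[Total complexity]\label{th:upper}
Let Assumptions~\ref{as:smooth}--\ref{as:reg} hold and let $\ef,\eA\in(0,1]$. Algorithm~\ref{alg:main} returns an $(\ef,\eA)$-stationary point of \eqref{eq:P} after
\[
    O\Big(\Tev+\log^2\frac2{\eA}\Big)\ \text{evaluations}\qquad\text{and}\qquad O\Big(\Tpr+\frac1{\ef}\log^4\frac2{\eA}\Big)\ \text{proximal calls}.
\]
The hidden constants depend only on $q$, $r_0$, $R$, $G$, $H_f$, $H_A$, $\nabla f_{\max}$, $J_{\max}$ and $\Delta$. If $\log(2/\eA)\le\ef^{-1/2}$, the two bounds are $O(\Tev)$ and $O(\Tpr)$.
\end{theorem}

Written out, \eqref{eq:rates} has three regimes:
\[
    \Tpr=\begin{cases}
    \ef^{-1-1/q} & \text{if }\eA\ge\ef^{(1-q)/q},\\[2pt]
    \ef^{-3/2-1/(2q)}\,\eA^{-1/2} & \text{if }\ef^{(1+q)/q}\le\eA\le\ef^{(1-q)/q},\\[2pt]
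    \ef^{-2-1/q} & \text{if }\eA\le\ef^{(1+q)/q}.
    \end{cases}
\]
Even the largest exponent, $2+1/q$, is below the exponent of $1/\ef$ in \eqref{eq:old}.

\section{A matching lower bound}\label{sec:lower}

This section shows that all three regimes are optimal. We construct a problem with $T$ blocks that must be discovered in order. Each block costs one evaluation and $N$ proximal calls, where $T$ is of order $\Tev$ and $TN$ is of order $\Tpr$.

Two difficulties arise when $q<1$. First, a standard chain is a sum of $T$ similar terms. Its gradient changes by about $\sqrt T$ over a distance of about $\sqrt T$, so its H\"older constant grows like $T^{(1-q)/2}$. The objective must therefore stop depending on completed blocks. Second, the natural length of a block is $\ef^{1/q}$, which can be far smaller than $\eA$. An approximate stationary point may then violate the links of a block by many times its length, and the objective must keep pushing in that case. We meet both requirements by letting one coordinate store the value of each completed dyadic group of blocks.

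In this section and in its proofs, given in Appendix~\ref{app:lower}, $C$ denotes positive constants that depend only on $q$.

\subsection{A hard function on a binary tree}

Let $T=2^h$ with $h\ge1$, and let $N\ge1$ be an integer. A vector $x\in\bR^d$, $d=T(N+2)-1$, has the coordinates
\begin{equation}\label{eq:order}
    a_1,w_{1,1},\dots,w_{1,N-1},b_1,z_1,\ a_2,\ \dots,\ z_{T-1},\ a_T,w_{T,1},\dots,w_{T,N-1},b_T,
\end{equation}
in this order. We write $\xi:=(a,w,b)$ and $z_T:=0$.

A \emph{dyadic interval of level $j$} is a set $I=\{(l-1)2^j+1,\dots,l2^j\}\subseteq\{1,\dots,T\}$. For $j\ge1$ it has a left half $I'$ and a right half $I''$, and we say that it \emph{splits at} $i=\max I'$. For each $i<T$, exactly one dyadic interval splits at $i$. For $1\le j\le h$, put
\[
    \alpha:=\frac q{1+q},\qquad\omega_j:=\big(1+\min\{j,h-j\}\big)^{-2},\qquad m_j:=2^j\omega_j,\qquad\gamma_j:=2^{\alpha j}\omega_j .
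\]
Let $\sigma(t):=\int_{-\infty}^t\min\{1,\max\{0,s\}\}\,ds$. Define, for singletons and for $I$ of level $j\ge1$ splitting at $i$,
\begin{equation}\label{eq:V}
\begin{aligned}
    V_{\{i\}}&:=\sigma(a_i+1)+\sigma(2b_i+z_i-1),\\
    V_I&:=V_{I'}+m_j\,\sigma\Big(\frac{(1+\gamma_j)z_i+V_{I''}-V_{I'}-1}{m_j}\Big).
\end{aligned}
\end{equation}
Thus $V_I$ is a smoothed maximum of $V_{I'}$ and $(1+\gamma_j)z_i+V_{I''}-1$. The objective will be $-V$, where $V:=V_{\{1,\dots,T\}}$.

\begin{lemma}[Smoothness]\label{lem:holder}
For all $x,x'\in\bR^d$, we have $V(x)\ge0$, $\|\nabla V(x)\|\le CT^\alpha$ and $\|\nabla V(x)-\nabla V(x')\|\le C\|x-x'\|^q$.
\end{lemma}

\subsection{The convex terms and the stationary points}

Put $w_{i,0}:=a_i/\sqrt N$ and $w_{i,N}:=b_i/\sqrt N$. The \emph{links} are the linear forms $w_{i,k}-w_{i,k-1}$ with $1\le i\le T$ and $1\le k\le N$. Each joins two consecutive coordinates in \eqref{eq:order}. The links with odd $k$ are the rows of a matrix $D_1$, and those with even $k$ are the rows of $D_2$. For $N=1$ we set $D_2=0$. Within each matrix the rows have disjoint supports, so $\|D_2\|\le\sqrt2$.

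Let $K\le T$ be a power of two. For $I$ of level $j\ge0$, define
\[
    S_I(a):=\begin{cases}\sum_{i\in I}a_i&\text{if }|I|<K,\\2|I|&\text{if }|I|\ge K,\end{cases}\qquad B_I(a):=\pi_j\big(S_I(a)+c_j2^j\big),
\]
where $\pi_j:=\prod_{l=1}^j(1+1/\gamma_l)$ and $c_j:=2+\sum_{l=1}^j(m_l+1)2^{-l}$. Let $\cX$ be the compact convex set of all $x$ that satisfy
\begin{gather}
    D_1x=0,\qquad a\ge0,\qquad 0\le b\le1,\qquad z\ge0,\notag\\
    \|\xi\|\le3\sqrt T,\qquad \sum_{i\in I}a_i\le2K\quad\text{for each dyadic $I$ with }|I|=K,\label{eq:caps}\\
    \gamma_jz_i\le B_{I'}(a)+m_j+1\quad\text{for each $I$ of level $j\ge1$ splitting at $i$}.\label{eq:store}
\end{gather}
For $Y>0$, the two convex terms are
\[
    g_1:=\delta_\cX,\qquad g_2:=Y\|D_2\,\cdot\,\| .
\]
The function $B_I$ bounds the value of the group $I$, so \eqref{eq:store} allows $z_i$ to become large enough to take over from $V_{I'}$.

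\begin{lemma}\label{lem:values}
On $\cX$ we have $V_I\le B_I+z_{\max I}$ for each dyadic $I$, and $V\le CT$. If $q<1$, then $\|x\|\le CT^{1/(1+q)}$ on $\cX$.
\end{lemma}

The next lemma is the central step. It says that every approximate stationary point has completed the last block.

\begin{lemma}[Stationary points]\label{lem:stat}
There are $\epsilon_0\in(0,1)$ and $C_1>0$, depending only on $q$, with the following property. Let $\bar\delta>0$, and suppose that either $N=K=1$, or
\begin{equation}\label{eq:cond}
    8N\bar\delta<\sqrt K\qquad\text{and}\qquad C_1N\sqrt K\le Y .
\end{equation}
If $x\in\cX$, $\|x-v\|\le\bar\delta$, $\lambda\in[\frac12,\frac32]$, $\|e\|\le\epsilon_0$ and
\[
    \lambda\nabla V(x)+e\in\partial g_1(x)+\partial g_2(v),
\]
then the last coordinate of $x$ is $b_T=1$.
\end{lemma}

\subsection{Complexity analysis for randomized methods}

To treat randomized methods, we make the convex terms insensitive to very small coordinates. For $\tau>0$ and $l\in\{1,2\}$, let $g_l^\tau(x):=\min_{\|u\|_\infty\le\tau}g_l(x+u)$. For $0\le p\le d$, let $\Pi_p$ set all coordinates after position $p$ to zero, and let $\cU_p:=\{x:|x_k|<\tau\text{ for all }k>p\}$.

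\begin{lemma}[Chain property]\label{lem:chain}
The following statements hold for all sufficiently small $\tau\in(0,1/4]$.
\begin{enumerate}
    \item Suppose that $b_i$ comes after position $p$, and let $p'$ be the larger of $p$ and the position of $a_i$. Then $V=V\circ\Pi_{p'}$ on $\cU_p$.
    \item If no row of $D_l$ joins positions $p$ and $p+1$, then $g_l^\tau=g_l^\tau\circ\Pi_p$ on $\cU_p$.
\end{enumerate}
\end{lemma}

We place $g_1^\tau$ and $g_2^\tau$ on two copies of the variable, constrain the copies to be equal, rotate at random and rescale. This gives the following result.

\begin{theorem}[Lower bound]\label{th:lower}
Let $\nu_f,\nu_A\in(0,1]$. There are $c,C>0$, depending only on $q$, such that for all $\ef\in(0,c]$, $\eA\in(0,1]$ and $Q\in\mathbb N$ there is a distribution over instances of \eqref{eq:P}, with a common starting point $x^0$, that has the following properties.
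\begin{enumerate}
    \item Each instance satisfies Assumptions~\ref{as:smooth}--\ref{as:reg} and $A(x^0)=0$, and $\dom g$ is compact with nonempty interior. On $\cS=\dom g$ one can take $R=1$, and $G$, $H_f$, $H_A$, $\nabla f_{\max}$, $J_{\max}$ and $\Delta$ are at most $C$. If $q<1$, the diameter of $\dom g$ is at most $C$.
    \item Consider any randomized method that makes at most $Q$ oracle calls. With probability at least $9/10$, either its output is not $(\ef,\eA)$-stationary, or it makes at least $c\,\Tev$ evaluations and at least $c\,\Tpr$ proximal calls.
\end{enumerate}
\end{theorem}

The budget $Q$ is arbitrary and affects only the dimension. So neither count can be reduced by spending more on the other oracle. By (i), the constants in Theorem~\ref{th:upper} depend only on $q$ for these instances. Hence $\Tev$ and $\Tpr$ are the optimal orders whenever $\log(2/\eA)\le\ef^{-1/2}$. The hard instances have a linear $A$ if $\nu_f\le\nu_A$, and a linear $f$ otherwise.

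\section{Conclusion}

We have determined the number of evaluations and of proximal calls needed to find approximate stationary points of \eqref{eq:P} under H\"older smoothness and a regularity condition. One method attains both optimal orders without knowing the problem constants. With equal tolerances, the constraints affect the order of the complexity only for $q>1/2$. We have not determined the optimal power of $\log(1/\eA)$ for exponentially small $\eA$, nor the optimal dependence on $R$ and the other constants.

\appendix
\section{Proofs}

\subsection{Proofs of Section~\ref{sec:upper}}\label{app:upper}

We use the following fact twice. Let $M$ and $M'$ be $\rho$-strongly convex with a common domain, and let $u$ and $u'$ be their minimizers. Adding the two quadratic growth inequalities gives
\begin{equation}\label{eq:perturb}
    \rho\|u-u'\|^2\le(M-M')(u')-(M-M')(u).
\end{equation}

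\subsubsection*{Proof of Lemma~\ref{lem:set}}
\begin{proof}
Let $\cS_0$ be the convex hull of the compact set in Assumption~\ref{as:level}. If $L_\beta(x)\le L_\beta(x^0)+1$ and $\|A(x)\|\ge\|A(x^0)\|$, then $\varphi(x)\le\varphi(x^0)+1$. This proves (i).

We claim that $g$ is bounded above on $\cS$ for some $r_0\in(0,1]$. Otherwise there are $x_k\in\dom g$ with $\dist(x_k,\cS_0)\to0$ and $g(x_k)\to\infty$. Then $\cS_0\cup\{x_1,x_2,\dots\}$ is a compact subset of $\dom g$ on which $g$ is unbounded, which contradicts Assumption~\ref{as:g}. For such an $r_0$, lower semicontinuity of $g$ shows that $\cS$ is closed. It is also bounded and convex.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:inner}}
\begin{proof}
The count follows from \eqref{eq:step}. Write $M=M_{x,\rho}$ and $\cG=\cG_\rho(x)$. Let $M'$ be the function given to FISTA, and let $\hat x'$ be its minimizer. Then $M'\le M\le M'+s$, where $s:=\beta(\mu-\eA)/2\le\theta^2\eta^2/(4\rho)$. By \eqref{eq:perturb}, $\rho\|\hat x-\hat x'\|^2\le s$. The smooth part of $M'$ has an $L$-Lipschitz gradient, so \eqref{eq:fista} gives
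\[
    M(u)-M(\hat x)\le M'(u)-M'(\hat x')+s\le\tfrac29\theta^2\rho\|x-\hat x'\|^2+s\le\tfrac49\theta^2\big(\cG^2/\rho+s\big)+s .
\]
The right-hand side is at most $\theta^2(\cG^2+\eta^2)/(2\rho)$. The bound on $\|u-\hat x\|$ follows by strong convexity.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:alt}}
\begin{proof}
The algorithm maintains $L_\beta(x)\le L_\beta(x^0)$, so $x\in\cS_0$. Since $\rho\ge\bar\rho$,
\[
    \kappa:=H\rho^{-q}\eta^{q-1}\le q^2/1800 .
\]
Let $u,u'\in\cS$ and $t=\|u-u'\|$. The linearizations of $f$ at $u$ and $u'$ differ by at most $H_ft^{1+q}$ at $u'$, and their slopes differ by at most $H_ft^q$. The same holds for $A$ with $H_A$. As $\phi_{\eA}$ is $1$-Lipschitz,
\begin{equation}\label{eq:models}
    |\ell_u(w)-\ell_{u'}(w)|\le Ht^q\big(t+\|w-u'\|\big)\qquad\text{for all }w\in\dom g .
\end{equation}

(i) Write $\cG=\cG_\rho(x)$. The function $\ell_x$ is $\Lambda$-Lipschitz on $\cS$, which is a neighborhood of $x$ relative to $\dom g$. By convexity, $\ell_x(x)-\ell_x(\hat x)\le\Lambda\|\hat x-x\|$. Strong convexity of $M_{x,\rho}$ gives
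\[
    M_{x,\rho}(\hat x)\le L_\beta(x)-\cG^2/(2\rho),
\]
that is, $\rho\|\hat x-x\|^2\le\ell_x(x)-\ell_x(\hat x)$. Hence $\cG\le\Lambda$.

Since $\eta<\cG$ and $\theta=1/4$, Lemma~\ref{lem:inner} yields $\|u-x\|\le2\cG/\rho\le r_0$, so $u\in\cS$. We apply \eqref{eq:models} to the models at $x$ and $u$, with $w=u$, and then Lemma~\ref{lem:inner}:
\[
    L_\beta(u)\le M_{x,\rho}(u)+H\Big(\frac{2\cG}\rho\Big)^{1+q}\le L_\beta(x)-\Big(\frac12-\frac1{16}-4\kappa\Big)\frac{\cG^2}\rho\le L_\beta(x)-\frac{\eta^2}{8\rho}.
\]

(ii) Every $u\in\dom g$ with $\|u-x\|\le1/\rho$ lies in $\cS$ and satisfies
\begin{equation}\label{eq:J}
    \|J_A(u)\|\le\|J_A(x)\|+H_A\rho^{-q}\le\bar J .
\end{equation}
Let $\hat u_k:=\argmin M_{u_k,\rho_k}$, $\cG_k:=\cG_{\rho_k}(u_k)$, $\theta:=1/(8\bar k)$ and $\zeta_k:=\sqrt{200\kappa}\,2^{-kq/2}$. Note that $\sum_{k\ge1}\zeta_k\le\frac{q/3}{2^{q/2}-1}\le1$. We prove by induction that, for $0\le k\le\bar k$,
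\begin{equation}\label{eq:induct}
    \|u_k-x\|\le(1-2^{-k})\frac{8\eta}\rho,\qquad\cG_k\le\eta\Big(1+\frac k{\bar k}+\sum_{i=1}^k\zeta_i\Big)\le3\eta .
\end{equation}

The case $k=0$ is the hypothesis. Assume \eqref{eq:induct} for some $k<\bar k$, and put $s:=\eta/\rho_{k+1}$. By \eqref{eq:J} and Lemma~\ref{lem:inner}, $\rho_k\|u_{k+1}-\hat u_k\|\le4\theta\eta$. Therefore $t:=\|u_{k+1}-u_k\|\le4\eta/\rho_k=8s$, which gives the first bound in \eqref{eq:induct} for $k+1$.

Let $P$ be the proximal mapping of $\ell_{u_k}/\rho_{k+1}$, and let $w:=P(u_{k+1})$. The vector $\rho_k(u_k-\hat u_k)$ is a subgradient of $\ell_{u_k}$ at $\hat u_k$ and has norm $\cG_k$. Hence $\rho_{k+1}\|P(\hat u_k)-\hat u_k\|\le\cG_k$. As $\mathrm{id}-P$ is nonexpansive,
\begin{equation}\label{eq:w}
    \rho_{k+1}\|w-u_{k+1}\|\le\cG_k+8\theta\eta=\cG_k+\eta/\bar k\le4\eta .
\end{equation}
Write $\|w-\hat u_{k+1}\|=\zeta s$. The points $w$ and $\hat u_{k+1}$ minimize $\ell_{u_k}$ and $\ell_{u_{k+1}}$, respectively, plus the same quadratic. By \eqref{eq:perturb}, \eqref{eq:models} and \eqref{eq:w},
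\[
    \eta s\zeta^2\le Ht^q(2t+8s+\zeta s)\le8Hs^{1+q}(24+\zeta).
\]
Equivalently, $\zeta^2\le8\kappa2^{-(k+1)q}(24+\zeta)$. Since $200\kappa<1$, this forces $\zeta\le1$, and then $\zeta\le\zeta_{k+1}$. With \eqref{eq:w} we get $\cG_{k+1}\le\cG_k+\eta/\bar k+\eta\zeta_{k+1}$, which completes the induction.

Now let $u=u_{\bar k}$, $\hat u=\hat u_{\bar k}$ and $\rho'=\rho_{\bar k}\ge2\rho$. Let $\tilde\psi$ be the smooth part of $\ell_u$. By \eqref{eq:J} and the choice of $\bar k$, $\nabla\tilde\psi$ is $\rho'$-Lipschitz. Moreover, $\nabla\tilde\psi(u)=\nabla\psi_\beta(u)$ and $\hat u=\prox_{g/\rho'}(u-\nabla\tilde\psi(\hat u)/\rho')$. It follows that $\|\bar x-\hat u\|\le\|\hat u-u\|$. Thus
\[
    \rho'\|\bar x-u\|\le6\eta,\qquad\|\bar x-x\|\le11\eta/\rho\le1/\rho .
\]
In particular, \eqref{eq:J} holds on the segment from $u$ to $\bar x$, and
\[
    \|\nabla\psi_\beta(\bar x)-\nabla\psi_\beta(u)\|\le H\|\bar x-u\|^q+\frac{\beta\bar J^2}{\eA}\|\bar x-u\|\le6\kappa\eta+6\eta\le7\eta .
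\]
So $\|e\|\le13\eta=\ef$. Finally, $L_\beta$ is $\Lambda$-Lipschitz on $\cS$, which gives $L_\beta(\bar x)\le L_\beta(x)+\Lambda/\rho\le L_\beta(x^0)+1$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:beta}}
\begin{proof}
Let $v:=e-\nabla\psi_\beta(\bar x)\in\partial g(\bar x)$. Since $g$ is $G$-Lipschitz near $\bar x$ relative to $\dom g$, we have $\langle v,u\rangle\le G\|u\|$ for all $u$ in the tangent cone of $\dom g$ at $\bar x$. Moreau's decomposition then gives $\dist(v,N_{\dom g}(\bar x))\le G$. By \eqref{eq:huber},
\[
    -\frac\beta{\|A(\bar x)\|}J_A^\top(\bar x)A(\bar x)=\nabla f(\bar x)+v-e .
\]
Taking distances to the cone $N_{\dom g}(\bar x)$ and using Assumption~\ref{as:reg}, we obtain $\beta R\le\nabla f_{\max}+G+1$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:upper}}
\begin{proof}
Whenever $\beta$ is doubled, $\bar x\in\cS_0$ by Lemma~\ref{lem:set}, and Lemma~\ref{lem:beta} applies. So $\beta\le\bar\beta$ throughout. By Lemma~\ref{lem:alt}, $\rho$ is doubled only if $\rho<\bar\rho$. So $\rho\le2\bar\rho\le\rho^\ast:=C_0\ef^{-(1-q)/q}$ throughout, for a constant $C_0\ge1$. Also, $\bar J\le1+J_{\max}$.

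For each value of $\beta$, the total decrease of $L_\beta$ is at most $\Delta$. Summing over all successful iterations,
\[
    \sum\frac1\rho\le\frac{8\Delta(1+\log_2\bar\beta)}{\eta^2}=O(\ef^{-2}).
\]
Hence there are $O(\rho^\ast\ef^{-2})=O(\Tev)$ successful iterations, each with $O(1)$ evaluations. By Lemma~\ref{lem:inner}, each makes $O(k(\rho))$ proximal calls, where $k(\rho):=1+\min\{(\rho\eA)^{-1/2},\ef^{-1}\}$. Since $\rho\,k(\rho)$ is increasing in $\rho$,
\[
    \sum k(\rho)\le\rho^\ast k(\rho^\ast)\sum\frac1\rho=O(\Tpr).
\]

Every other iteration doubles $\rho$, doubles $\beta$, or stops. So there are $O(\log(2/\ef))$ of them. In each, $\bar k=O(\log(2/\eA))$. It makes $O(\bar k)$ evaluations and, by Lemma~\ref{lem:inner}, $O(\bar k^3/\ef)$ proximal calls. The stated bounds follow from $st\le s^2+t^2$ and $st^3\le s^4+t^4$ for $s,t\ge0$, together with $\Tpr\ge\Tev\ge\ef^{-2}$. The output is stationary by \eqref{eq:cert}.

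Suppose finally that $\log(2/\eA)\le\ef^{-1/2}$. Then $\log^2(2/\eA)\le\Tev$. If $\eA\ge\ef^{(1+q)/q}$, then $\ef^{-1}\log^4(2/\eA)=O(\ef^{-2})=O(\Tpr)$. Otherwise, $\Tpr\ge\ef^{-3}\ge\ef^{-1}\log^4(2/\eA)$.
\end{proof}

\subsection{Proofs of Section~\ref{sec:lower}}\label{app:lower}

We begin with some bounds on the parameters. Let $\Sigma:=\sum_{j\ge1}(1+j)^22^{-\alpha j}$, so that $1<\Sigma<\infty$. Then
\begin{equation}\label{eq:sums}
    \sum_{j=1}^h\omega_j\le4,\qquad\sum_{j=1}^h\frac1{\gamma_j}\le\Sigma,\qquad\pi_j\le e^\Sigma,\qquad c_j\le7 .
\end{equation}
For $l\le j$ we have $\omega_l\le(1+j-l)^2\omega_j$ and $1\le\Sigma\gamma_l$. Therefore
\begin{equation}\label{eq:Gamma}
    \Gamma_j:=3+\sum_{l=1}^j(1+\gamma_l)\le C\gamma_j\qquad\text{for }1\le j\le h .
\end{equation}

By induction, $V_I\ge0$ on $\bR^d$ and $V_I(0)=1/2$. Also, $V_I$ depends only on the $a_k$, $b_k$ and $z_k$ with $k\in I$. Let $I$ have level $j\ge1$ and split at $i$, and let $\theta_I\in[0,1]$ be the value of $\sigma'$ at the argument in the second line of \eqref{eq:V}. With $e_{z_i}$ the unit vector of the coordinate $z_i$,
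\begin{equation}\label{eq:rec}
    \nabla V_I=(1-\theta_I)\nabla V_{I'}+\theta_I\big(\nabla V_{I''}+(1+\gamma_j)e_{z_i}\big).
\end{equation}
Define weights by $W_{\{1,\dots,T\}}=1$, $W_{I'}=(1-\theta_I)W_I$ and $W_{I''}=\theta_IW_I$. On each level they are nonnegative and sum to one. Unrolling \eqref{eq:rec} gives $\partial_wV=0$ and
\begin{equation}\label{eq:partials}
\begin{gathered}
    \partial_{a_i}V=W_{\{i\}}\sigma'(a_i+1),\qquad\partial_{b_i}V=2W_{\{i\}}\sigma'(2b_i+z_i-1),\\
    \partial_{z_i}V=W_{\{i\}}\sigma'(2b_i+z_i-1)+(1+\gamma_j)W_{I''}.
\end{gathered}
\end{equation}
We write $z^{(j)}$ for the vector of those $z_i$ for which the interval splitting at $i$ has level $j$.

\subsubsection*{Proof of Lemma~\ref{lem:holder}}
\begin{proof}
The gradient of $V_{\{i\}}$ is $5$-Lipschitz and takes values in a box of diameter at most $3$ that contains the origin. So its norm is at most $3$, and its H\"older constant of order $q$ is at most $5$. By \eqref{eq:rec}, $\|\nabla V_I\|\le\Gamma_j$ on level $j$. In particular, $\|\nabla V\|\le C\gamma_h=CT^\alpha$.

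On level $j\ge1$, the function $\theta_I$ is $(2\Gamma_j/m_j)$-Lipschitz with values in $[0,1]$. Hence
\[
    |\theta_I(x)-\theta_I(x')|\le(2\Gamma_j/m_j)^q\|x-x'\|^q .
\]
Let $H_j$ be the largest H\"older constant of $\nabla V_I$ on level $j$. The right-hand side of \eqref{eq:rec} is a convex combination of two vectors of norm at most $\Gamma_j$, so
\[
    H_j\le H_{j-1}+(2\Gamma_j)^{1+q}m_j^{-q}\le H_{j-1}+C\gamma_j^{1+q}m_j^{-q}=H_{j-1}+C\omega_j .
\]
Here we used \eqref{eq:Gamma} and $\alpha(1+q)=q$. By \eqref{eq:sums}, $H_h\le C$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:values}}
\begin{proof}
On $\cX$, the constraints \eqref{eq:caps} give $S_{\{i\}}\ge a_i$ and $S_I\ge S_{I'}+S_{I''}$. Since $\pi_j\ge1+1/\gamma_j$, on level $j\ge1$ we obtain
\begin{equation}\label{eq:B}
    B_I\ge(1+1/\gamma_j)(B_{I'}+B_{I''}+m_j+1).
\end{equation}
For singletons, $V_{\{i\}}\le a_i+\frac32+z_i\le B_{\{i\}}+z_i$. Let $I$ split at $i$. By $\sigma(t)\le\max\{t,0\}$ and induction,
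\[
    V_I\le\max\{V_{I'},\ (1+\gamma_j)z_i+V_{I''}\}\le\max\{B_{I'}+z_i,\ (1+\gamma_j)z_i+B_{I''}+z_{\max I}\}.
\]
By \eqref{eq:store} and \eqref{eq:B}, both terms are at most $B_I+z_{\max I}$. At the root this gives $V\le9e^\Sigma T$.

Next, \eqref{eq:store} gives $z_i\le C(S_{I'}+2^j)/\gamma_j$. The sum of $S_{I'}^2$ over the intervals $I$ of level $j$ is at most $C2^jT$. If $|I'|<K$, this follows from the Cauchy--Schwarz inequality and $\|a\|\le3\sqrt T$. Otherwise it follows from $S_{I'}=2^j$. Hence
\[
    \|z^{(j)}\|^2\le CT2^j\gamma_j^{-2}\le CT^{2-2\alpha}\,2^{-(h-j)(1-2\alpha)}(1+h-j)^4 .
\]
If $q<1$, then $\alpha<1/2$, and summing over $j$ gives $\|z\|\le CT^{1-\alpha}=CT^{1/(1+q)}$. Finally, $\|\xi\|\le3\sqrt T\le3T^{1/(1+q)}$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:stat}}
\begin{proof}
Let $\epsilon_0:=1/(8\Sigma)$. Write $\lambda\nabla V(x)+e=s_1+s_2$ with $s_1\in N_\cX(x)$ and $s_2\in\partial g_2(v)$. As $g_2$ is a seminorm, $s_2$ is orthogonal to $\ker D_2$, $\langle s_2,v\rangle=g_2(v)$ and $\|s_2\|\le\sqrt2Y$.

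\emph{Step 1: the constraints \eqref{eq:caps} are strict.}
Define a comparison point $x'$ by $a'=b'=b$, $w'_{i,k}=b_i/\sqrt N$ and
\[
    z_i'=\min\big\{z_i,\ (B_{I'}(b)+m_j+1)/\gamma_j\big\},
\]
where $I$ has level $j$ and splits at $i$. Then $\|\xi'\|\le\sqrt{3T}$, $x'\in\cX$ and $D_2x'=0$.

Let $t_i$ be the norm of the vector of the $N$ links of block $i$ at $x$. Then $|w_{i,k}-w_{i,N}|\le\sqrt Nt_i$ for all $k$, and so $|a_i-b_i|\le Nt_i$. Since $D_1x=0$, we have $\sum_it_i^2=\|D_2x\|^2$. Thus
\begin{equation}\label{eq:xi}
    \|a-b\|\le\|\xi-\xi'\|\le\sqrt2N\|D_2x\| .
\end{equation}
If $2^j>K$, then $B_{I'}$ is constant and $z'^{(j)}=z^{(j)}$. If $2^j\le K$, the Cauchy--Schwarz inequality on each $I'$ gives
\[
    \|z^{(j)}-z'^{(j)}\|\le e^\Sigma\gamma_j^{-1}2^{j/2}\|a-b\| .
\]
By \eqref{eq:partials}, $\|\nabla_\xi V\|\le3$ and $\|\nabla_{z^{(j)}}V\|\le2+\gamma_j$. Recall that $\|e\|\le1$ and $1/\gamma_j\le\Sigma$. Summing over $\xi$ and over the levels with $2^j\le K$, we find
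\[
    \langle\lambda\nabla V(x)+e,\ x-x'\rangle\le C\sqrt K\|\xi-\xi'\|\le\tfrac12C_1N\sqrt K\|D_2x\| ,
\]
where the last inequality defines $C_1$. On the other hand,
\[
    \langle s_1+s_2,\ x-x'\rangle\ge\langle s_2,x\rangle\ge g_2(v)-\sqrt2Y\bar\delta\ge Y\|D_2x\|-2\sqrt2Y\bar\delta .
\]
Under \eqref{eq:cond}, these two estimates give $\|D_2x\|\le4\sqrt2\,\bar\delta$. Then \eqref{eq:xi} yields $\|\xi-\xi'\|\le8N\bar\delta<\sqrt K$. If $N=1$, then $\xi=\xi'$, so $\|\xi-\xi'\|<\sqrt K$ holds as well. In both cases,
\[
    \|\xi\|<\sqrt{3T}+\sqrt K<3\sqrt T,\qquad\sum_{i\in I}a_i\le K+\sqrt K\|a-b\|<2K\quad\text{for }|I|=K .
\]

\emph{Step 2: a walk down the tree.}
Suppose that $u\in\ker D_2$ and that $x+tu\in\cX$ for all small $t>0$. Then $\langle s_1+s_2,u\rangle\le0$, so
\begin{equation}\label{eq:dir}
    \langle\nabla V(x),u\rangle\le2\epsilon_0\|u\| .
\end{equation}
Start at the root. At an interval $I$ of level $j\ge1$ that splits at $i$, move to $I''$ if \eqref{eq:store} is an equality, and to $I'$ otherwise.

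In the first case, Lemma~\ref{lem:values} and $V_{I''}\ge0$ give
\[
    (1+\gamma_j)z_i+V_{I''}-V_{I'}-1\ge\gamma_jz_i-B_{I'}-1=m_j .
\]
Hence $\theta_I=1$ and $W_{I''}=W_I$. In the second case, \eqref{eq:dir} applies to $u=e_{z_i}$, so
\begin{equation}\label{eq:left}
    \partial_{z_i}V(x)\le2\epsilon_0 .
\end{equation}
By \eqref{eq:partials}, $W_{I'}=W_I-W_{I''}\ge W_I-2\epsilon_0/\gamma_j$. The walk therefore ends at a singleton $\{i\}$ with
\[
    W_{\{i\}}\ge1-2\epsilon_0\Sigma\ge\tfrac12 .
\]

Suppose that $b_i<1$. Let $u$ have entries $1$ at $a_i$ and $b_i$, entries $1/\sqrt N$ at $w_{i,1},\dots,w_{i,N-1}$, and zeros elsewhere. Then $D_1u=0$, $D_2u=0$ and $\|u\|\le\sqrt3$. Small moves along $u$ stay in $\cX$, by Step~1 and because each $B_I$ is nondecreasing in $a$. But $\langle\nabla V(x),u\rangle\ge W_{\{i\}}\ge\frac12>2\sqrt3\,\epsilon_0$, which contradicts \eqref{eq:dir}. So $b_i=1$.

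Suppose that $i<T$. At the interval that splits at $i$, the walk moved to the left half, so \eqref{eq:left} holds. But $b_i=1$ and $z_i\ge0$ give $\partial_{z_i}V(x)\ge W_{\{i\}}\ge\frac12$, a contradiction. Hence $i=T$ and $b_T=1$.
\end{proof}

\subsubsection*{Proof of Lemma~\ref{lem:chain}}
\begin{proof}
(i) Recall that $V_{I''}(0)=1/2$. By continuity, for small $\tau$ the following holds for every $I$ of level $j\ge1$ that splits at some $k$: if $z_k$ and all later coordinates are less than $\tau$ in absolute value, then $(1+\gamma_j)z_k+V_{I''}<1$. As $V_{I'}\ge0$, we then have $V_I=V_{I'}$.

On $\cU_p$ this applies to every $I$ that splits at some $k\ge i$. Also, $\sigma(2b_i+z_i-1)=0$ on $\cU_p$, because $3\tau<1$. By induction on the level, the restriction to $\cU_p$ of each $V_I$ with $\min I\le i$ depends only on the coordinates up to $a_i$. The claim follows, since $\Pi_{p'}$ keeps these coordinates and maps $\cU_p$ into itself.

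(ii) The map $\Pi_p$ either keeps the value of a row of $D_l$ or makes it zero. It also preserves the inequalities that define $\cX$. For \eqref{eq:store}, this is because the right-hand side is positive and depends only on coordinates before $z_i$. Hence $g_l\circ\Pi_p\le g_l$, and
\[
    g_l^\tau(x)\ge\min_{\|u\|_\infty\le\tau}g_l\big(\Pi_p(x+u)\big).
\]
For $x\in\cU_p$ equality holds, since $u$ can cancel the coordinates of $x$ after position $p$. The right-hand side depends only on $\Pi_px$.
\end{proof}

\subsubsection*{Proof of Theorem~\ref{th:lower}}
\begin{proof}
\emph{Step 1: parameters.}
Let $T$ be the largest power of two with $T^\alpha\le\epsilon_0/(4\ef)$. For small $c$ we have $T\ge2$ and $\ef\le1/2$. Put
\[
    r:=T^{-1/(1+q)},\qquad Y:=r^{-q}=T^\alpha,\qquad\bar\delta:=2\eA/r,\qquad N^\ast:=c_\ast\min\big\{Y,\ (Y/\bar\delta)^{1/2}\big\},
\]
where $c_\ast:=\min\{1/C_1,1/17\}$. If $N^\ast<2$, take $N=K=1$. Otherwise take $N=\lfloor N^\ast\rfloor$, and let $K\ge1$ be the least power of two with $\sqrt K>8N\bar\delta$. In that case $\sqrt K\le\max\{1,12N\bar\delta\}$. Since $Y\bar\delta=2\eA T\le2T$,
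\[
    N\sqrt K\le\max\{c_\ast,12c_\ast^2\}\,Y\le Y/C_1,\qquad K\le\max\{1,288c_\ast^2T\}\le T .
\]
So Lemma~\ref{lem:stat} applies in both cases, and $N\ge\max\{1,N^\ast/2\}$. Up to factors depending only on $q$, the numbers $T$, $Y$ and $Y/\bar\delta$ equal $\Tev$, $\ef^{-1}$ and $\ef^{(1-q)/q}/\eA$. Hence, for small $c$,
\begin{equation}\label{eq:count}
    T\ge c\,\Tev,\qquad TN\ge c\,\Tpr .
\end{equation}
Choose $\tau$ so small that Lemma~\ref{lem:chain} holds and $\tau\sqrt d\le\min\{1,\bar\delta/4\}$. By Lemma~\ref{lem:holder}, we may also require that a displacement of length at most $\tau\sqrt d$ changes $V$ by at most $1$ and $\nabla V$ by at most $\epsilon_0/6$.

\emph{Step 2: the instances.}
Let $U\in\bR^{n_0\times d}$ be uniformly distributed among matrices with orthonormal columns $U_1,\dots,U_d$. The dimension $n_0$ is fixed in Step~4. Let $\varrho:=1+\max_{x\in\cX}\|x\|$, and let $\cB\subseteq\bR^{n_0}$ be the closed ball of radius $\varrho_\cB:=4(\varrho+\bar\delta)$ around the origin. Fix a smooth function $\chi$ that equals $1$ near $\cB$ and vanishes outside $2\cB$. For $\bx,\bv\in\bR^{n_0}$, set
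\[
    F(\bx):=-\chi(\bx)V(U^\top\bx),\qquad
    \bar g(\bx,\bv):=g_1^\tau(U^\top\bx)+\delta_\cB(\bx)+g_2^\tau(U^\top\bv)+\delta_\cB(\bv).
\]
Rescale these to $f_0(\bx):=r^{1+q}F(\bx/r)$ and $g_0(\bx,\bv):=r^{1+q}\bar g(\bx/r,\bv/r)$.

The function $g_1^\tau$ is the indicator of $\cX+[-\tau,\tau]^d$, and $0\in\cX$. The function $g_2^\tau$ is convex, nonnegative and $\sqrt2Y$-Lipschitz. So $\dom g_0$ is compact and has the origin in its interior. On it, $g_0$ is nonnegative and $\sqrt2$-Lipschitz, with $g_0(0)=0$. By Lemmas~\ref{lem:holder} and~\ref{lem:values}, there is $C_2$, depending only on $q$, that bounds $|f_0|$, $\|\nabla f_0\|$ and the H\"older constant of order $q$ of $\nabla f_0$ on $\dom g_0$. If $q<1$, Lemma~\ref{lem:values} also gives $r\varrho_\cB\le C$.

If $\nu_f\le\nu_A$, the instance has variables $(\bx,\bv)$ and
\[
    f=f_0(\bx),\qquad g=g_0,\qquad A=\bx-\bv,\qquad x^0=0 .
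\]
If $\nu_A<\nu_f$, we add a scalar variable $t$ and take
\[
    f=t,\qquad g=g_0+\delta_{[-C_2-2,\,C_2+2]}(t),\qquad A=\big(\bx-\bv,\ f_0(\bx)-t\big),\qquad x^0=\big(0,0,-r^{1+q}/2\big).
\]

It remains to check Assumption~\ref{as:reg}. At a point of $\dom g$, let $u$ be the displacement that replaces $\bv$ by $\bx$ and, in the second case, $t$ by $f_0(\bx)$. It leads to a point of $\dom g$, and it satisfies $\|u\|=\|A\|$ and $J_Au=-A$. For every $s\in N_{\dom g}$,
\[
    \|{-J_A^\top A-s}\|\,\|A\|\ge\langle-J_A^\top A-s,\ u\rangle\ge\|A\|^2 .
\]
So $R=1$ is admissible, and (i) is proved.

\emph{Step 3: stationary points.}
Consider an $(\ef,\eA)$-stationary point whose first two components are $(r\bx,r\bv)$. We claim that
\begin{equation}\label{eq:last}
    \bx\in\cB\qquad\text{and}\qquad\langle U_d,\bx\rangle\ge1-\tau .
\end{equation}
The first statement holds because the point lies in $\dom g$. For the first instance, put $\lambda=1$. For the second, let $\lambda$ be the multiplier of the last constraint. There $|t|\le C_2+1$, so the bounds on $t$ are inactive and $|1-\lambda|\le\ef\le1/2$.

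In both cases $\|\bx-\bv\|\le\bar\delta/2$. Add the stationarity conditions for the first two components, which cancels the multiplier of the linear constraint, and divide by $r^q$. The subdifferential sum and chain rules apply, since the origin is interior to $\dom\bar g$. We obtain
\[
    \lambda U\nabla V(U^\top\bx)+\mathbf e=U(s_1+s_2)+\mathbf n,\qquad\|\mathbf e\|\le\sqrt2\,Y\ef\le\sqrt2\,\epsilon_0/4,
\]
with $s_1\in\partial g_1^\tau(U^\top\bx)$, $s_2\in\partial g_2^\tau(U^\top\bv)$ and $\mathbf n\in N_\cB(\bx)+N_\cB(\bv)$.

If $\mathbf n\ne0$, then $\bx$ or $\bv$ lies on the boundary of $\cB$, and $\mathbf n$ is a positive multiple of a point $\tilde\bx$ on the segment between them. This point satisfies $\|U^\top\tilde\bx\|\le\varrho+\bar\delta$ and $\|\tilde\bx\|\ge3(\varrho+\bar\delta)$. So in every case
\[
    \|U^\top\mathbf n\|\le\|\mathbf n-UU^\top\mathbf n\|=\|\mathbf e-UU^\top\mathbf e\|\le\|\mathbf e\| .
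\]
Multiplying the stationarity condition by $U^\top$ gives $\|\lambda\nabla V(U^\top\bx)-s_1-s_2\|\le2\|\mathbf e\|\le3\epsilon_0/4$.

Let $x$ be a point within $\ell_\infty$-distance $\tau$ of $U^\top\bx$ with $g_1(x)=g_1^\tau(U^\top\bx)$. For every $u$,
\[
    g_1(x+u)\ge g_1^\tau(U^\top\bx+u)\ge g_1(x)+\langle s_1,u\rangle ,
\]
so $s_1\in\partial g_1(x)$. In the same way, $s_2\in\partial g_2(v)$ for some $v$ within $\ell_\infty$-distance $\tau$ of $U^\top\bv$. By the choice of $\tau$, we have $\|x-v\|\le\bar\delta$ and $\|\lambda\nabla V(x)-s_1-s_2\|\le\epsilon_0$. Lemma~\ref{lem:stat} shows that the last coordinate of $x$ is $1$, which proves \eqref{eq:last}.

\emph{Step 4: the information available to a method.}
Each evaluation can be answered from one value and gradient of $F$. Each proximal call can be answered from one proximal call to $\bar g$. We may therefore assume that the method queries $F$ and $\bar g$. We condition on its random seed, so that it is deterministic.

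We run the method, for at most $Q$ calls, against a simulated oracle. This oracle keeps a counter $p$, initially $0$, and records a list of pairs.
\begin{itemize}
    \item \emph{Evaluation at $\bx$.} If $\bx\in2\cB$, record $(\bx,p)$. If $p<d$, let $b_i$ be the first $b$-coordinate after position $p$, and let $p'$ be as in Lemma~\ref{lem:chain}(i). If $p=d$, let $p'=d$. Answer with $V\circ\Pi_{p'}$ in place of $V$, and set the counter to $p'$.
    \item \emph{Proximal call.} For $l=1,2$, let $p_l=p+1$ if a row of $D_l$ joins positions $p$ and $p+1$, and let $p_l=p$ otherwise. Answer with $g_l^\tau\circ\Pi_{p_l}$ in place of $g_l^\tau$. If the returned point is $(\bx,\bv)$, record $(\bx,p_1)$ and $(\bv,p_2)$. Set the counter to $\max\{p_1,p_2\}$.
    \item \emph{Output with first component $r\bx$.} If $\bx\in\cB$, record $(\bx,p)$.
\end{itemize}

The simulated answers use only the columns of $U$ up to the current counter. More precisely, take any entry $(\mathbf w,\tilde p)$ of the list and any $k\le d$. The event $\{\tilde p=k\}$, and the point $\mathbf w$ on this event, are determined by $U_1,\dots,U_k$. Given these columns, each later column $U_{k'}$ is uniform on the unit sphere of a subspace of dimension at least $n_0-d$. Since $\|\mathbf w\|\le2\varrho_\cB$, the conditional mean of $\langle U_{k'},\mathbf w\rangle^2$ is at most $4\varrho_\cB^2/(n_0-d)$. By Markov's inequality and a union bound, the event
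\[
    \mathcal E:=\big\{U^\top\mathbf w\in\cU_{\tilde p}\text{ for every recorded pair }(\mathbf w,\tilde p)\big\}
\]
fails with probability at most $4(2Q+1)d\varrho_\cB^2/(\tau^2(n_0-d))$. We choose $n_0$ so that this is at most $1/10$.

On $\mathcal E$, every simulated answer is correct. For evaluations in $2\cB$, this follows from Lemma~\ref{lem:chain}(i), because $\cU_p$ is open. Outside $2\cB$, both answers are zero. For a proximal call, no row of $D_l$ joins positions $p_l$ and $p_l+1$, since the rows of $D_l$ have disjoint supports. By Lemma~\ref{lem:chain}(ii), the simulated and the true proximal objectives agree near the simulated answer. That answer is thus a local minimizer of the true objective, and by convexity it is the true proximal point, with the same function value. So on $\mathcal E$ the simulated run is the true run.

A proximal call moves the counter by at most one position, and only across a link. An evaluation never moves it across a link, and reaches at most one new $a_i$. No link joins $a_i$ to the preceding position. Hence the counter can reach $d$ only after at least $T$ evaluations and $TN$ proximal calls. If it ends below $d$, then on $\mathcal E$ the output has $\bx\notin\cB$ or $|\langle U_d,\bx\rangle|<\tau\le1/4$. By \eqref{eq:last}, this output is not $(\ef,\eA)$-stationary. Together with \eqref{eq:count}, this proves (ii).
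\end{proof}

\section{Inner solver}\label{app:fista}

We recall FISTA \citep{fista}. Let $\Psi=\Psi_1+\Psi_2$, where $\Psi_1$ is convex with an $L$-Lipschitz gradient and $\Psi_2$ is proper, lower semicontinuous and convex. Starting from $y_0=x_0$ and $t_0=1$, the method iterates
\begin{gather*}
    x_{k+1}=\prox_{\Psi_2/L}\big(y_k-\nabla\Psi_1(y_k)/L\big),\\
    t_{k+1}=\frac{1+\sqrt{1+4t_k^2}}2,\qquad y_{k+1}=x_{k+1}+\frac{t_k-1}{t_{k+1}}(x_{k+1}-x_k).
\end{gather*}
By \citet[Theorem~10.34]{beck}, for every minimizer $x^\star$ of $\Psi$ and every $k\ge1$,
\begin{equation}\label{eq:fista}
    \Psi(x_k)-\Psi(x^\star)\le\frac{2L\|x_0-x^\star\|^2}{(k+1)^2}.
\end{equation}

\end{document}
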